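# The Price of Robust-Compatible Compression: Exact Coefficients and Tight Bit Complexity for Byzantine-Robust Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how far client updates can be compressed without losing the robust averaging guarantee of Byzantine-robust federated learning. Suppose that $b<n/2$ of $n$ clients are malicious and that each client sends $d/r$ linear measurements of its $d$-dimensional update. For every fixed family of sketches, we find the optimal robustness coefficient exactly. It grows at least linearly in $r$, and it is infinite when all clients share one sketch, contrary to a recent claim. Fresh client-specific sketches do much better, even when the adversary sees them. Their optimal coefficient is finite exactly when $r\le n-2b$. In high dimension it is $\Theta((b+r)/(n-2b))$ up to half that rate, and it approaches the uncompressed optimum, including the constant, when $r=o(\min\{b,n-2b\})$. We also determine, up to a universal factor, the number of bits needed by arbitrary nonlinear encoders. Finally, compression at rate $\Theta(b)$ reduces the cost of differential privacy to that of plain averaging without malicious clients.

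**Index Terms**—federated learning, Byzantine robustness, communication complexity, sketching, differential privacy

## I. Introduction

In federated learning (FL) [2], a federator trains a model by repeatedly averaging vectors computed by its clients. This average should be *(a) private*, because the vectors reveal local data; *(b) robust*, because some clients may lie; and *(c) cheap to communicate*, because the dimension $d$ is large.

Robustness is commonly measured by a coefficient $\kappa$, the largest ratio of the squared aggregation error to the variance of the honest vectors. With $b$ malicious clients among $n$, every rule has $\kappa\ge b/(n-2b)$, and this order is attainable [3], [4].

Differential privacy (DP) noise of variance $\sigma^2$ per coordinate adds $\kappa d\sigma^2$ to this guarantee, whereas plain averaging pays $d\sigma^2/n$. Allouah et al. [5] close the gap with spectral aggregation of uncompressed vectors. Cheu, Smith and Ullman [6] limit the manipulation of locally private protocols by assigning each user its own random direction, an idea we also use.

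Without malicious clients, permutation compressors [7] reduce communication $n$-fold, with error proportional to the variance of the inputs. For a scalar Gaussian mean, Cai and Wei [8] show that non-interactive protocols pay a logarithmic factor for not knowing the variance.

Several works combine compression with robustness. At compression rate $r$, the round complexity of Byz-DASHA-PAGE [9] grows by a factor $1+r(n^{-1/2}+\sqrt\kappa)$, and that of RoSDHB [10] by a factor $r$. For a constant malicious fraction, these factors cancel the saving. The Johnson–Lindenstrauss (JL) method of [11] needs a trusted reference gradient. The exact coefficients in [12] concern binary inputs sent at one bit per coordinate.

Xia, Jahani-Nezhad and Bitar [1] propose a modular route to all three goals. They call a compression *robust-compatible* if robust averaging survives it, up to an additional relative error $\delta$, and they state that a shared JL matrix has this property. We show that it does not (Remark 1). This leaves their question open: does robust-compatible compression exist, and at what rate?

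We answer this question for every $b<n/2$. Write $g=n-2b$.

1. **Fixed sketches (Theorem 1).** One eigenvalue determines the exact set of achievable pairs $(\kappa,\delta)$. For $\delta=0$, it forces $\kappa\ge r(n-b)/g-1$.
2. **Random sketches (Theorem 2, Corollary 1).** For $\delta=0$, a finite coefficient is achievable exactly when $r\le g$. For $r\le g/2$, the optimum is $\Theta((b+r)/g)$. Compressing by a factor $r$ therefore costs as much as $\Theta(r)$ additional malicious clients.
3. **Arbitrary encoders (Theorem 3).** For $2b/g\le\kappa\le1$ and small $\delta$, the necessary and sufficient number of bits per client is
$$\Theta\!\left(\frac{d}{g\kappa}\log\frac\kappa\delta\right).$$
4. **Privacy (Theorem 4).** At rate $\Theta(b)$ with $b\le n/3$, the privacy error is $O(d\sigma^2/n)$, and gradient descent needs no additional rounds.

Apart from Theorem 1 and the threshold $r\le g$, these results assume that $d$ exceeds a constant multiple of $n$.

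The closest techniques come from error correction over the reals [13], robust sensing [14] and secure state estimation [15]. These works recover one common signal from corrupted measurements. The rank condition on $n-2b$ sensors and the sum-of-norms decoder come from that literature. Our eigenvalue is a block version of the erasure-robust frame bound of [16], and Kosut and Tong [17] study a related Byzantine source coding problem with a known Gaussian model. In our setting, the honest clients hold different arbitrary vectors of unknown variance, and the target is their exact mean.

## II. System Model and Preliminaries

**Notation:** Throughout, $1\le b<n/2$ and
$$h=n-b,\qquad g=n-2b,\qquad r=d/k,$$
where $k$ is the sketch dimension. The letter $S$ always denotes a subset of $[n]$ of size $h$. Any two such sets share at least $g$ elements. We put
$$\bar v_S=\frac1h\sum_{i\in S}v_i,\qquad V_S=\frac1h\sum_{i\in S}\|v_i-\bar v_S\|^2 .$$
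For a random vector $c$, let $\operatorname{Var}(c)=\mathbb E\|c-\mathbb Ec\|^2$. A *split* is a partition $[n]=J\cup F_+\cup F_-$ with $|J|=g$ and $|F_\pm|=b$.

### A. Problem Formulation

Client $i$ holds $m$ samples and has empirical loss $\mathcal L_i$ on $\mathbb R^d$. An unknown set $\mathcal H$ of $h$ clients is honest, and the objective is $\mathcal L_{\mathcal H}=\frac1h\sum_{i\in\mathcal H}\mathcal L_i$. The federator is honest but curious.

For robustness, the malicious clients know all inputs and all randomness drawn so far, and they may send any messages. For privacy, as usual, other parties access a client's data only through its messages.

### B. Preliminaries

**Definition 1 (Robust averaging [1], [3]).** A rule with output $\hat v$ is $(b,\kappa,\delta)$-robust averaging if, for all inputs and all $S$,
$$\|\hat v-\bar v_S\|^2\le\kappa V_S+\delta\|\bar v_S\|^2 .$$
The standard criterion is the case $\delta=0$.

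We use three known facts.

- **(F1) Rényi DP [19].** Rényi divergence bounds of order $\alpha>1$ add under adaptive composition. A bound $\rho$ for all datasets differing in one sample implies $(\rho+\frac{\ln(1/\delta_{\rm DP})}{\alpha-1},\delta_{\rm DP})$-DP.
- **(F2) Gaussian concentration [20].** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. With probability at least $1-2e^{-t^2/2}$, an $N\times d$ standard Gaussian matrix $A$ satisfies $|\|Ax\|-\sqrt N|\le\sqrt d+t$ for all unit $x$.
- **(F3) Rate–distortion [21].** Suppose that $X$, given $Z$, is Gaussian with covariance $t\,\mathrm{Id}_d$. If a function of $(M,Z)$ estimates $X$ with mean squared error at most $ud$, then $I(X;M\mid Z)\ge\frac d2\log_2(t/u)$.

## III. The Framework: Client-Specific Robust-Compatible Compression

A *scheme* consists of one encoder for each client and a decoder that maps the $n$ messages to $\hat v\in\mathbb R^d$. These maps may depend on shared randomness $\omega$, which is independent of the inputs and is not counted as communication. A scheme is *linear* if client $i$ sends $R_iv_i$ with $R_i\in\mathbb R^{k\times d}$. We write $P_i$ for the orthogonal projection onto the row space of $R_i$.

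**Definition 2.** A scheme is *$(b,\kappa,\delta)$-robust-compatible* if, for every honest set $S$, all honest inputs and every attack,
$$\mathbb E\|\hat v-\bar v_S\|^2\le\kappa V_S+\delta\|\bar v_S\|^2 .$$

The construction in [1] is the special case with one common encoder, in which the decoder aggregates and then decompresses.

Our decoders look for a point that is accurate for every candidate honest set. Two lemmas give its existence. The first is the classical argument behind Kirszbraun's theorem [23].

**Lemma 1.** A family of closed Euclidean balls has a common point if $\operatorname{Var}(c)\le\mathbb E\rho^2$ for every finitely supported random choice of a ball from the family, with center $c$ and radius $\rho$.

*Proof.* By compactness, it suffices to treat finite families. The minimax theorem, with $x$ in the convex hull of the centers, gives
$$\min_x\max_j\big(\|x-c_j\|^2-\rho_j^2\big)=\max_\pi\big(\operatorname{Var}_\pi(c)-\mathbb E_\pi\rho^2\big)\le0.\qquad\blacksquare$$

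**Lemma 2.** Let the matrices $A_i$ satisfy $\sum_{i\in J}\|A_ix\|^2\ge\lambda\|x\|^2$ for all $x$ and all $|J|=g$. Let $(S,c)$ be a finitely supported random pair, and put $q_i=\Pr[i\in S]$. Then, omitting terms with $q_i=0$,
$$\sum_iq_i\operatorname{Var}(A_ic\mid i\in S)\ge\lambda\operatorname{Var}(c).$$

*Proof.* For an independent copy $(S',c')$,
$$q_i^2\operatorname{Var}(A_ic\mid i\in S)=\tfrac12\mathbb E\big[\mathbf 1_{i\in S\cap S'}\|A_i(c-c')\|^2\big].$$
Sum over $i$, and use $q_i\ge q_i^2$ and $|S\cap S'|\ge g$. ∎

**Theorem 1 (Fixed sketches).** Fix any matrices $R_1,\dots,R_n$, and let
$$\lambda=\min_{|J|=g}\lambda_{\min}\Big(\sum_{i\in J}P_i\Big).$$
For $\kappa\ge0$ and $\delta\in[0,1]$, some decoder makes these encoders $(b,\kappa,\delta)$-robust-compatible if and only if
$$\kappa\lambda\ge(1-\delta)(h-\lambda).\tag{1}$$
In particular, the optimal coefficient for $\delta=0$ is $h/\lambda-1$, which is at least $rh/g-1$.

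*Proof.* Taking traces gives $\lambda\le gk/d$, so the last claim follows from (1). Note also that $\lambda\le g<h$.

*Necessity.* Choose a split and a unit vector $z$ with $\sum_{i\in J}P_iz=\lambda z$. For each sign, let $J\cup F_\pm$ be the honest set, with
$$v_i=\pm(z-P_iz)\ \ (i\in J),\qquad v_i=\pm z\ \ (i\in F_\pm).$$
The clients in $J$ send zero in both cases. Let each malicious block send what it would send in the other case. The decoder then receives identical messages.

With $a=1-\lambda/h>0$, the two honest means are $\pm az$, and both variances equal $a-a^2$. In one of the cases the mean squared error is at least $a^2$. Hence $a^2\le\kappa(a-a^2)+\delta a^2$, which is (1).

*Sufficiency.* For $\delta=1$, output zero. Otherwise (1) implies $\lambda>0$, and we set $\kappa_1=h/\lambda-1$.

Given messages $y_i$, call $(S,(v_i)_{i\in S})$ an *explanation* if $R_iv_i=y_i$ for all $i\in S$. Assign to it the ball with center $c=\bar v_S$ and squared radius $\kappa_1V_S$. We verify the hypothesis of Lemma 1.

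Take a finitely supported random explanation, and translate all vectors so that $\mathbb Ec=0$. Put $D=\mathbb E\|c\|^2$ and
$$a_i=c-P_i\big(c-\mathbb E[c\mid i\in S]\big).$$
The vector $P_iv_i$ is the same in all explanations containing $i$. Therefore
$$\mathbb E\sum_{i\in S}\langle a_i,v_i\rangle=\mathbb E\sum_{i\in S}\langle c,v_i\rangle=hD .$$
By Lemma 2,
$$\mathbb E\sum_{i\in S}\|a_i\|^2=hD-\sum_iq_i\operatorname{Var}(P_ic\mid i\in S)\le(h-\lambda)D .$$
Also $\mathbb E\sum_{i\in S}\|v_i\|^2=h(\mathbb EV_S+D)$. Cauchy–Schwarz now gives
$$h^2D^2\le(h-\lambda)D\cdot h(\mathbb EV_S+D),$$
that is, $D\le\kappa_1\mathbb EV_S$.

So the balls have a common point $x$. Output $\hat v=(1-\delta)x$. The true honest inputs form an explanation, so by convexity
$$\|\hat v-\bar v_S\|^2\le(1-\delta)\kappa_1V_S+\delta\|\bar v_S\|^2.\qquad\blacksquare$$

**Remark 1.** A shared matrix with $k<d$ has $\lambda=0$, so (1) forces $\delta=1$. The value $\delta=\epsilon_{\rm JL}^2$ stated in [1, Proposition 2] is thus unattainable. The proof there applies the JL property to all vectors at once, although the matrix has a kernel. The kernel of a known sketch is also identified as a weakness in [22]. This does not contradict the experiments in [1].

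Randomized linear schemes obey the following limits.

**Proposition 1.** Every $(b,\kappa,\delta)$-robust-compatible linear scheme satisfies:

1. $\delta\ge1-g/r$, and $\delta\ge1-1/r$ if all clients use the same random matrix;
2. if $\delta=0$, then $\kappa\ge\max\{b/g,\ (r-1)/(h-1)\}$.

The proof is in Appendix A.

## IV. RAIS: An Instantiation of the Framework

Our scheme, RAIS (robust averaging from independent sketches), matches these limits.

### A. Independent JL Compression

Fix $\varepsilon\in(0,1]$, and assume throughout this section that
$$d\ge4n/\varepsilon^2,\qquad s:=(1+\varepsilon)\sqrt r<\sqrt g .\tag{2}$$
Let $R_1,\dots,R_n$ have independent $\mathcal N(0,1/k)$ entries. Let $\mathcal E$ be the event that
$$\Big|\Big(\sum_{i\in J}\|R_ix\|^2\Big)^{1/2}-\sqrt{|J|}\Big|\le s\quad\text{for all }J\subseteq[n]\text{ and all unit }x.\tag{3}$$
By (F2) with $t=\varepsilon\sqrt d$ and a union bound,
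$$\Pr[\mathcal E^c]\le2^{n+1}e^{-\varepsilon^2d/2}\le\zeta:=2e^{-\varepsilon^2d/4}<0.1 .$$
RAIS draws the matrices conditioned on $\mathcal E$. Omitting the conditioning changes their law by at most $\zeta$ in total variation.

### B. Decoding and Compatibility

Given the messages $y_i$, define the least-squares fit and its cost for each $S$:
$$x_S=\arg\min_x\sum_{i\in S}\|y_i-R_ix\|^2,\qquad\phi_S=\sum_{i\in S}\|y_i-R_ix_S\|^2 .$$
Put
$$\lambda_-=(\sqrt g-s)^2,\qquad\lambda_+=(\sqrt b+s)^2,\qquad K=\frac{\lambda_+}{\lambda_-(\lambda_-+\lambda_+)} .$$
The *sharp decoder* outputs
$$\hat v=\arg\min_x\max_S\big(\|x-x_S\|^2-K\phi_S\big).$$

**Proposition 2.** On $\mathcal E$, for arbitrary messages, the sharp decoder satisfies $\|\hat v-x_S\|^2\le K\phi_S$ for every $S$.

*Proof.* By Lemma 1, it suffices to prove $\operatorname{Var}(x_S)\le K\,\mathbb E\phi_S$ for every random $S$. Put $c=x_S-\mathbb Ex_S$, $D=\mathbb E\|c\|^2$ and
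$$W=\sum_iq_i\operatorname{Var}(R_ic\mid i\in S),\qquad Z=\sum_iq_i\big\|\mathbb E[R_ic\mid i\in S]\big\|^2 .$$
Lemma 2 and (3) give $W\ge\lambda_-D$.

Since $q_i\mathbb E[R_ic\mid i\in S]=\mathbb E[(\mathbf 1_{i\in S}-q_i)R_ic]$, Cauchy–Schwarz gives
$$Z\le\sum_i(1-q_i)\mathbb E\|R_ic\|^2=\mathbb E\sum_{i\notin S'}\|R_ic\|^2\le\lambda_+D,$$
where $S'$ is an independent copy of $S$.

Let $e_i=y_i-R_ix_S$ and $\beta=\lambda_-/\lambda_+$. The normal equations $\sum_{i\in S}R_i^\top e_i=0$ yield
$$\mathbb E\sum_{i\in S}\|e_i-\beta R_ic\|^2=\mathbb E\phi_S+\beta^2(W+Z).$$
Each vector $e_i-\beta R_ic$ equals a constant minus $(1+\beta)R_ic$. The left side is therefore at least $(1+\beta)^2W$. Hence
$$\mathbb E\phi_S\ge(1+2\beta)W-\beta^2Z\ge\big(\lambda_-+\lambda_-^2/\lambda_+\big)D=D/K.\qquad\blacksquare$$

The sharp decoder involves exponentially many sets. The next decoder needs only three second-order cone programs, one singular vector and one least-squares fit. We analyze it with these steps solved exactly. Its final step is a form of least trimmed squares [18].

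> **Algorithm 1: Efficient decoder**
>
> 1. Find $x_0$ minimizing $\sum_i\|y_i-R_ix\|$. Take its dual certificate: vectors $\gamma_i$ with $\|\gamma_i\|\le1$, $\langle\gamma_i,y_i-R_ix_0\rangle=\|y_i-R_ix_0\|$ and $\sum_iR_i^\top\gamma_i=0$.
> 2. Find a unit vector $f$ maximizing $\sum_ip_i^2$, where $p_i=\langle\gamma_i,R_if\rangle$.
> 3. For each sign, find $x_\pm$ minimizing $\sum_{i:\,\pm p_i>0}\|y_i-R_ix\|$.
> 4. Choose $x\in\{x_0,x_+,x_-\}$ and a set $\hat S$ of size $h$ minimizing $\sum_{i\in\hat S}\|y_i-R_ix\|^2$. Output $x_{\hat S}$.

The first fit can fail only when the malicious residuals point almost exactly opposite to the honest ones. In that case, Step 2 separates the two groups.

**Proposition 3.** Suppose that $s\le\sqrt n/1000$. On $\mathcal E$, for arbitrary messages, Algorithm 1 satisfies $\|x_{\hat S}-x_S\|\le1003\sqrt{K\phi_S}$ for every $S$.

The proof is in Appendix B. We have not optimized the constants.

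### C. Privacy and Quantization

An honest client sends $y_i=R_iv_i+z_i$. Given the matrices, the vectors $z_i$ are independent and centered, with covariance at most $\sigma_i^2\mathrm{Id}_k$. This covers exact messages, Gaussian privacy noise and stochastic rounding. Write $\sigma^2=\frac1h\sum_{i\in S}\sigma_i^2$.

We say that a general scheme *uses $B$ bits* if each message consists of the exponent $\lceil\log_2\|v_i\|\rceil$ and a prefix-free codeword whose expected length is at most $B$ for every input. The exponent is not counted, because the inputs are unbounded and the guarantee is relative.

### D. Theoretical Guarantees

**Theorem 2 (Random sketches).** Assume (2), and define
$$\kappa_0=\frac{(\sqrt b+2s)^2}{(1-\zeta)(1-s/\sqrt g)^4\,g}.$$

1. With the sharp decoder, for every $S$, all inputs and every attack,
$$\mathbb E\|\hat v-\bar v_S\|^2\le\kappa_0\,(V_S+k\sigma^2).$$
2. Suppose also that $4n/\varepsilon^2\le k\le d$ and that $z_i\sim\mathcal N(0,\sigma^2\mathrm{Id}_k)$ independently of the matrices, with $\sigma\ge0$. Fix $v_1,\dots,v_n$. With probability at least $1-4e^{-\varepsilon^2k/4}$,
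$$\|\hat v-\bar v_S\|^2\le(1+10\varepsilon)^2\kappa_0\,(V_S+k\sigma^2)$$
for all $S$ and all replacements of the messages outside $S$. The adversary may thus choose whom to corrupt after seeing everything.
3. If $s\le\sqrt n/1000$, both statements hold for Algorithm 1, with $\kappa_0$ multiplied by a universal constant.

The proof is in Appendix C.

**Corollary 1.** Let $\kappa^\star$ be the infimum of $\kappa$ over $(b,\kappa,0)$-robust-compatible linear schemes of rate $r\ge1$. Then $\kappa^\star<\infty$ if and only if $r\le n-2b$. If $d\ge100n$ and $r\le(n-2b)/2$, then
$$\kappa^\star=\Theta\!\left(\frac{b+r}{n-2b}\right).$$
If moreover $r=o(\min\{b,n-2b\})$, then $\kappa^\star=(1+o(1))\,b/(n-2b)$.

*Proof.* If $r\le g$, generic matrices have $\lambda>0$ in Theorem 1. If $r>g$, Proposition 1 rules out $\delta=0$.

The upper bounds follow from Theorem 2 with $\varepsilon=1/5$. The lower bounds follow from Proposition 1 and the inequality
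$$\frac{b+r}{g}\le4\max\Big\{\frac bg,\frac{r-1}{h-1}\Big\}.$$
To check it for $b\ge g$, use $r\le b$. For $b<g$, use $h<2g$ and $b+r\le2b+(r-1)$. ∎

The next theorem shows that nonlinear encoders cannot improve on quantized RAIS by more than a constant factor.

**Theorem 3 (Bit complexity).** There is a universal constant $c_1$ such that the following holds. Let $d\ge c_1n$ and $\kappa\ge2b/g$. Put $\bar\kappa=\min\{\kappa,1\}$, and let $0<\delta\le\min\{\bar\kappa/13,\ g/n\}$. The least number of bits per client used by a $(b,\kappa,\delta)$-robust-compatible scheme is
$$\Theta\!\left(\frac{d}{(n-2b)\,\bar\kappa}\,\log\frac{\bar\kappa}{\delta}\right),$$
with universal implied constants.

The proof is in Appendix D. The factors $1/\bar\kappa$ and $\log(\bar\kappa/\delta)$ multiply because a client does not know the honest variance. Its message must serve every possible scale.

**Remark 2.** Suppose that all clients hold the same standard Gaussian vector. By (F3), any single message that determines the output has entropy at least $\frac d2\log_2(1/\delta)$. This applies to any encoder common to all clients, such as top-$k$. It also applies to a broadcast that is decompressed on its own, as in [1]. Under this criterion, therefore, sublinear communication is possible only on the uplink, and only with client-specific encoders.

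We now apply RAIS to learning. In round $t$, fresh matrices are drawn after the model $w_t$ is fixed. The honest clients use $v_i=\nabla\mathcal L_i(w_t)$ and $z_i\sim\mathcal N(0,\sigma^2\mathrm{Id}_k)$. The federator broadcasts $w_{t+1}=w_t-\hat v/L$.

**Assumption 1.** The loss $\mathcal L_{\mathcal H}$ is $L$-smooth with infimum $\mathcal L^\star>-\infty$. All per-sample gradients have norm at most $C$. At every model, the honest gradients satisfy $V_{\mathcal H}\le G^2$.

**Theorem 4 (Private learning).** Suppose that (2) and Assumption 1 hold. Run $T$ rounds, with $0<\epsilon_{\rm DP}\le\ln(1/\delta_{\rm DP})\le Tk$ and
$$\sigma^2=\frac{48\,TC^2\ln(1/\delta_{\rm DP})}{m^2\epsilon_{\rm DP}^2}.$$
Put $\mathcal L_0=\mathcal L_{\mathcal H}(w_0)-\mathcal L^\star$ and $\nu=\kappa_0(G^2+k\sigma^2)$.

1. **Differential privacy.** The full transcript, including the matrices, is $(\epsilon_{\rm DP},\delta_{\rm DP})$-DP for each honest client.
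2. **Convergence.** We have
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L_{\mathcal H}(w_t)\|^2\le\frac{2L\mathcal L_0}{T}+\nu .$$
If $\mathcal L_{\mathcal H}$ is $\mu$-strongly convex, then $\mathbb E\mathcal L_{\mathcal H}(w_T)-\mathcal L^\star\le(1-\mu/L)^T\mathcal L_0+\nu/(2\mu)$.
3. **Communication efficiency.** If $b\le n/3$ and each client uploads $k=\lceil16d/b\rceil$ numbers per round, then
$$\nu=O\!\left(\frac bnG^2+\frac{d\sigma^2}{n}\right).$$
The same holds for Algorithm 1, with a larger constant in place of 16.

The proof is in Appendix E.

**Remark 3.** Compression helps privacy here because the decoder faces noise energy $k\sigma^2$ instead of $d\sigma^2$, while the sketch preserves the sensitivity. For a constant condition number and logarithmic $T$, the excess loss is $\tilde O(d/(nm^2\epsilon_{\rm DP}^2)+bG^2/n)$, suppressing $C$ and $\mu$. This matches the lower bound of [5] in its parameter range, although that bound allows unlimited communication.

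## V. Conclusion

Robust-compatible compression exists, but it must differ across clients. With fixed linear sketches, the compression rate enters the robustness coefficient multiplicatively. With fresh random sketches it enters additively, and quantizing them uses an optimal number of bits up to a constant.

Our lower bounds concern a single non-interactive aggregation, and they do not cover algorithms that carry state between rounds. We leave open the order of the coefficient as $r$ approaches $n-2b$, and whether the sharp constant is attainable efficiently.

## Appendix

### A. Proof of Proposition 1

*Part 1.* Fix a split, and let $\Pi$ project onto $\bigcap_{i\in J}\ker R_i$. Draw $\theta\sim\mathcal N(0,\mathrm{Id})$ independently of $\omega$, and put $\theta'=\theta-2\Pi\theta$. Then $\theta'$ is also standard Gaussian and independent of $\omega$.

Let $J\cup F_+$ send the sketches of $\theta$, and let $F_-$ send those of $\theta'$. These messages are also consistent with $J\cup F_-$ being honest and holding $\theta'$. The honest variance is zero in both cases, so
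$$2\delta d\ge\mathbb E\|\hat v-\theta\|^2+\mathbb E\|\hat v-\theta'\|^2\ge\tfrac12\mathbb E\|\theta-\theta'\|^2=2\,\mathbb E\operatorname{rank}\Pi .$$
The rank is at least $d-gk$ in general, and at least $d-k$ for a common matrix.

*Part 2.* Give input $0$ to $J$ and inputs $\pm z$ to $F_\pm$, with $\|z\|=1$. The sets $J\cup F_\pm$ have means $\pm bz/h$ and variance $bg/h^2$. Hence $\kappa\ge b/g$, as in [3].

For the other bound, draw $\theta\sim\mathcal N(0,M\,\mathrm{Id})$, and let $v_i=\theta+\xi_i$ for $i\in S$, with independent standard Gaussian $\xi_i$. The other clients send zero.

Put $a=M/(M+1/h)\le1$. The vector $\theta-a\bar v_S$ is centered, independent of the inputs and of $\omega$, and has mean square at most $d/h$. Thus
$$\mathbb E\|a\hat v-\theta\|^2\le\mathbb E\|\hat v-\bar v_S\|^2+\frac dh\le\frac{\kappa(h-1)+1}{h}\,d .$$
Given the messages and $\omega$, the covariance of $\theta$ is $(\mathrm{Id}/M+\sum_{i\in S}P_i)^{-1}$. Its trace is at least $d^2/(d/M+hk)$, which bounds the left side from below. Letting $M\to\infty$ gives $r\le\kappa(h-1)+1$. ∎

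### B. Proof of Proposition 3

Let $\alpha=10^{-3}$, so that $s\le\alpha\sqrt n$. For a unit vector $x$, apply (3) separately to the indices with $\|R_ix\|\ge1$ and to the others. This gives
$$\sum_i\big|\|R_ix\|-1\big|\le\sum_i\big|\|R_ix\|^2-1\big|\le2s\sqrt{2n}+s^2\le4\alpha n.\tag{4}$$
Fix $S$ and put $e_i=y_i-R_ix_S$, so that $\sum_{i\in S}\|e_i\|\le\sqrt{n\phi_S}$.

We claim that one of $x_0,x_+,x_-$ lies within $1000\sqrt{\phi_S/n}$ of $x_S$. Suppose that $x_0$ does not, and write $x_S-x_0=Du$ with $D>0$ and $\|u\|=1$. Let $\chi_i=1$ on $S$ and $\chi_i=-1$ elsewhere.

*(i) The certificate reveals the honest set.* Since $y_i-R_ix_0=e_i+DR_iu$,
$$\langle\gamma_i,R_iu\rangle\ge\|R_iu\|-2\|e_i\|/D .$$
By (4) and the lower bound on $D$, the sum over $S$ is at least $h-6\alpha n$. The sum over all clients is zero. Therefore
$$\sum_i\chi_i\langle\gamma_i,R_iu\rangle\ge(1-12\alpha)n.\tag{5}$$
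Expanding squares, we obtain
$$\sum_i\|\gamma_i-\chi_iR_iu\|^2\le n+(1+\alpha)^2n-2(1-12\alpha)n\le27\alpha n .$$
Polarizing (4) gives $\sum_i|\langle R_iu,R_if\rangle-\langle u,f\rangle|\le4\alpha n$. Combining these bounds by Cauchy–Schwarz,
$$\sum_i\big|p_i-\chi_i\langle u,f\rangle\big|\le\big(4\alpha+(1+\alpha)\sqrt{27\alpha}\big)n\le0.17n.\tag{6}$$

*(ii) Step 2 separates the groups.* By (5) and the maximality of $f$, we have $\sum_ip_i^2\ge(1-24\alpha)n$. Since $|p_i|\le\|R_if\|$,
$$p_i^2\le|p_i|+\big|\|R_if\|^2-1\big| .$$
So (4) gives $\sum_i|p_i|\ge(1-28\alpha)n$, and then (6) gives $|\langle u,f\rangle|\ge0.8$.

Replacing $f$ by $-f$ only exchanges $x_+$ and $x_-$, so assume $\langle u,f\rangle\ge0.8$. By (6), at most $0.22n$ indices have $\chi_ip_i\le0$. Hence $Q=\{i:p_i>0\}$ satisfies
$$|Q\cap S|-|Q\setminus S|\ge h-0.22n\ge0.28n .$$

*(iii) The fit on $Q$ is accurate.* Put $x=x_+-x_S$. Optimality gives $\sum_{i\in Q}\|e_i-R_ix\|\le\sum_{i\in Q}\|e_i\|$. By (4) and the triangle inequality,
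$$\frac n4\|x\|\le\sum_{i\in Q\cap S}\|R_ix\|-\sum_{i\in Q\setminus S}\|R_ix\|\le2\sum_{i\in S}\|e_i\|\le2\sqrt{n\phi_S}.$$
Thus $\|x\|\le8\sqrt{\phi_S/n}$, which proves the claim.

By the claim, Step 4 and (3),
$$\sqrt{\phi_{\hat S}}\le\sqrt{\phi_S}+(1+\alpha)\,1000\sqrt{\phi_S}=1002\sqrt{\phi_S}.$$
The balls of Proposition 2 for $S$ and $\hat S$ intersect. Hence $\|x_{\hat S}-x_S\|\le\sqrt{K\phi_{\hat S}}+\sqrt{K\phi_S}\le1003\sqrt{K\phi_S}$. ∎

### C. Proof of Theorem 2

For $i\in S$, put $u_i=v_i-\bar v_S$ and $e_i=R_iu_i+z_i$. Define
$$X^2=\sum_{i\in S}\|e_i\|^2,\qquad Y=\Big\|\sum_{i\in S}R_i^\top e_i\Big\|,\qquad U=V_S+k\sigma^2,\qquad\tau=1-\frac{s}{\sqrt g}.$$
We have $\sqrt{\lambda_-}=\tau\sqrt g$ and $\sqrt{\lambda_-+\lambda_+}\ge\sqrt h-s\ge\tau\sqrt h$. Also $\phi_S\le X^2$, and
$$x_S-\bar v_S=\Big(\sum_{i\in S}R_i^\top R_i\Big)^{-1}\sum_{i\in S}R_i^\top e_i .$$
On $\mathcal E$, Proposition 2 and (3) therefore give, for every attack,
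$$\|\hat v-\bar v_S\|\le\sqrt K\,X+\frac{Y}{\tau^2h}\le\frac{(\sqrt b+s)X+Y}{\tau^2\sqrt{gh}}.\tag{7}$$
We bound $X$ and $Y$ for unconditioned matrices. If the noise is defined only on $\mathcal E$, we extend it by zero. Conditioning on $\mathcal E$ multiplies second moments and failure probabilities by at most $1/(1-\zeta)$.

*Part 1.* First, $\mathbb EX^2\le hU$. The Gaussian fourth-moment formula gives
$$\mathbb E\|(R_i^\top R_i-\mathrm{Id})u_i\|^2=\frac{d+1}{k}\|u_i\|^2 .$$
Since $\sum_{i\in S}u_i=0$, independence yields
$$\mathbb EY^2\le\frac{d+1}{k}\,hV_S+hd\sigma^2\le s^2hU .$$
Minkowski's inequality applied to (7) proves the claim.

*Part 2.* Fix $S$, and put $t=\varepsilon\sqrt k\ge2\sqrt n$. Write $e_i=\sqrt{a_i/k}\,\xi_i$, where $a_i=\|u_i\|^2+k\sigma^2$ and the $\xi_i$ are independent standard Gaussian vectors. Let $\rho_i=\|\xi_i\|/\sqrt k$.

The function $(\sum_{i\in S}(\|\xi_i\|-\sqrt k)^2)^{1/2}$ is 1-Lipschitz and has second moment at most $2n$. By (F2), except with probability $e^{-t^2/2}$,
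$$\sum_{i\in S}(\rho_i-1)^2\le4\varepsilon^2 .$$
On this event, $X\le(1+2\varepsilon)\sqrt{hU}$ and $\sum_{i\in S}(\rho_i^2-1)^2\le64\varepsilon^2$.

Given the $\xi_i$, the vector $\sum_{i\in S}R_i^\top e_i$ is Gaussian. Its mean is $\sum_{i\in S}\rho_i^2u_i=\sum_{i\in S}(\rho_i^2-1)u_i$, and its covariance is at most $(X^2/k)\mathrm{Id}$. Except with a further probability $e^{-t^2/2}$,
$$Y\le8\varepsilon\sqrt{hU}+(\sqrt r+\varepsilon)X\le(1+10\varepsilon)\,s\sqrt{hU},$$
where we used $r\ge1$.

Substitute both bounds into (7), and take a union bound over at most $2^n$ sets. The conditioned failure probability is at most $2^{n+1}e^{-t^2/2}/(1-\zeta)\le4e^{-\varepsilon^2k/4}$.

*Part 3.* By Proposition 3, inequality (7) holds for Algorithm 1 with an extra factor 1003. ∎

### D. Proof of Theorem 3

**Upper bound.** Use RAIS with $\varepsilon=1$ and $k=\lceil10^4d/(g\bar\kappa)\rceil$. Then $s\le0.02\sqrt{g\bar\kappa}$. Since $b/g\le\frac12\min\{\kappa,n/g\}$, the formula in Theorem 2 gives
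$$\kappa_0\le0.7\min\{\kappa,n/g\}.$$
Put $\eta^2=\min\{1/4,\delta/\kappa_0\}$. A client with exponent $e$ rounds each coordinate of $R_iv_i$, independently and without bias, to a neighboring multiple of $\eta2^e/\sqrt k$. A zero input is identified by its exponent $-\infty$.

The rounding error has $\sigma_i^2\le\eta^2\|v_i\|^2/k$, so $k\sigma^2\le\eta^2(V_S+\|\bar v_S\|^2)$. Theorem 2 bounds the mean squared error by
$$\kappa_0(1+\eta^2)V_S+\kappa_0\eta^2\|\bar v_S\|^2\le\kappa V_S+\delta\|\bar v_S\|^2 .$$

Each transmitted integer $q$ has $\mathbb E|q|\le1+2/\eta$. An Elias code spends $O(\log(2+|q|))$ bits on it. By Jensen's inequality, the expected message length is $O(k\log(1/\eta))$.

If $\kappa\le1$, then $\kappa_0/\delta\le\kappa/\delta$. If $\kappa>1$, then $\kappa_0/\delta\le n/(g\delta)\le\delta^{-2}$. In both cases $\log(1/\eta)=O(\log(\bar\kappa/\delta))$, as required.

**Lower bound.** For a standard Gaussian input, the exponent is an integer-valued variable whose variance is bounded independently of $d$. Its entropy is therefore at most a universal constant $c_0$. On such an input, each message $M_i$ has entropy at most $B'=B+c_0$ given $\omega$.

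*(i) The case $\kappa>1$.* Fix a split and draw $\theta\sim\mathcal N(0,\mathrm{Id})$. Let $M_J$ be the messages of $J$ on the common input $\theta$. Draw $\theta'$ as a conditionally independent copy of $\theta$ given $(M_J,\omega)$.

Then $(\theta',\omega)$ has the same law as $(\theta,\omega)$, and $J$ sends the same messages on both inputs. Let $F_+$ encode $\theta$ and let $F_-$ encode $\theta'$. As in Appendix A,
$$2\delta d\ge\tfrac12\mathbb E\|\theta-\theta'\|^2=\mathbb E\big\|\theta-\mathbb E[\theta\mid M_J,\omega]\big\|^2 .$$
By (F3),
$$gB'\ge I(\theta;M_J\mid\omega)\ge\frac d2\log_2\frac1{2\delta}.\tag{8}$$

*(ii) The case $\kappa\le1$.* The hypothesis $\kappa\ge2b/g$ now gives $h\le3g/2$ and $\kappa\ge1/h$. Put
$$t_j=(1+12\kappa)^{-j},\qquad N=\Big\lfloor\frac{\ln(\kappa/\delta)}{\ln(1+12\kappa)}\Big\rfloor .$$
Since $\kappa/\delta\ge13$, we have $N\ge1$, and hence $N\ge\ln(\kappa/\delta)/(24\kappa)$. Also $\delta\le\kappa t_j$ for all $j\le N$.

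Let $\theta_0=0$, and let $\theta_1,\dots,\theta_N$ have independent centered Gaussian increments with covariance
$$(t_{j-1}-t_j)\,\mathrm{Id}=12\kappa t_j\,\mathrm{Id}.$$
Fix $S$. In experiment $j$, give client $i\in S$ the input $v_i=\theta_j+\sqrt{t_j}\,\xi_i$, with independent standard Gaussian $\xi_i$. The other clients send fixed messages. Denote the honest messages by $M_i^{(j)}$.

Each input is standard Gaussian, so $\mathbb E\|\bar v_S\|^2\le d$. Also $\mathbb EV_S\le t_jd$. Robust compatibility gives
$$\mathbb E\|\hat v-\theta_j\|^2\le2(\kappa t_j+\delta)d+2t_jd/h\le6\kappa t_jd .$$
This is half the variance of $\theta_j$ given $\theta_{j-1}$. The messages are independent given $(\theta_{j-1},\theta_j,\omega)$. So (F3) implies
$$\frac d2\le I\big(\theta_j;M_S^{(j)}\mid\theta_{j-1},\omega\big)\le\sum_{i\in S}I\big(\theta_j;M_i^{(j)}\mid\theta_{j-1},\omega\big).\tag{9}$$

For a single client, the triple $(\theta_{j-1},\theta_j,v_i)$ has the same law in experiments $j$ and $N$. We may therefore replace $M_i^{(j)}$ by $M_i^{(N)}$ in the last sum of (9). Given $\omega$, the sequence $\theta_0,\dots,\theta_N,M_i^{(N)}$ is a Markov chain. Hence the terms telescope:
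$$\sum_{j=1}^NI\big(\theta_j;M_i^{(N)}\mid\theta_{j-1},\omega\big)=I\big(\theta_N;M_i^{(N)}\mid\omega\big)\le B' .$$
Summing (9) over $j$ gives $Nd/2\le hB'$. Therefore
$$B'\ge\frac{d\ln(\kappa/\delta)}{72\,g\kappa}.\tag{10}$$

The bounds on $B'$ in (8) and (10) are each at least a universal multiple of $d/n$. For large enough $c_1$ they exceed $2c_0$, so $B$ is at least half of the applicable bound. ∎

### E. Proof of Theorem 4

**Privacy.** Let $\ell=\ln(1/\delta_{\rm DP})$ and $\alpha=1+2\ell/\epsilon_{\rm DP}\le3\ell/\epsilon_{\rm DP}$. Condition on the earlier rounds. Replacing one sample changes the client's gradient by a vector $x$ with $\|x\|\le2C/m$, and $x$ does not depend on the fresh matrices. The choice of $\sigma$ gives
$$a:=\frac{\alpha(\alpha-1)\|x\|^2}{\sigma^2}\le\frac{\ell}{2T}\le\frac k2 .$$
Let $D_\alpha$ be the Rényi divergence between the two joint laws of the matrices and the client's message. The formula for shifted Gaussians gives
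$$e^{(\alpha-1)D_\alpha}=\mathbb E[\Psi\mid\mathcal E],\qquad\Psi=\exp\!\Big(\frac{\alpha(\alpha-1)\|R_ix\|^2}{2\sigma^2}\Big)\ge1 .$$
Without conditioning, $\mathbb E\Psi=(1-a/k)^{-k/2}\le e^a$. Hence
$$\mathbb E[\Psi\mid\mathcal E]\le1+2(e^a-1)\le e^{2a}.$$
It follows that $D_\alpha\le\epsilon_{\rm DP}/(2T)$. The rest of the round is post-processing, and (F1) completes the proof.

**Convergence.** Write $\nabla_t=\nabla\mathcal L_{\mathcal H}(w_t)$. Smoothness gives
$$\mathcal L_{\mathcal H}(w_{t+1})\le\mathcal L_{\mathcal H}(w_t)-\frac{\|\nabla_t\|^2}{2L}+\frac{\|\hat v-\nabla_t\|^2}{2L}.$$
By Theorem 2, applied conditionally on the past, $\mathbb E\|\hat v-\nabla_t\|^2\le\nu$. Summing over $t$ proves the first bound. For the second, use $\|\nabla_t\|^2\ge2\mu(\mathcal L_{\mathcal H}(w_t)-\mathcal L^\star)$ and unroll the recursion.

**Communication.** If $b\le n/3$ and $k=\lceil16d/b\rceil$, then $g\ge n/3$ and $s\le\sqrt b/2\le\sqrt g/2$. Thus $\kappa_0=O(b/n)$ and $\kappa_0k=O(d/n)$. A larger constant in the choice of $k$ also ensures $s\le\sqrt n/1000$, as Algorithm 1 requires. ∎
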